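# Near-Optimal Content Replication and Request Matching without Repacking in Every Scaling Regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study loss models of caching systems with Poisson requests, contents of equal size and i.i.d. service times. The aim is to maximize long-run throughput by choosing the cache contents together with an online matching policy that never moves a request in service. Memories, bandwidths and popularities are arbitrary and known. We prove that, for every service time distribution and every $\varepsilon>0$, one finite library of systems suffices: in every instance, overlapping copies of a single library member achieve a fraction $1-\varepsilon$ of the optimal throughput. Given the library, these copies can be found in polynomial time. For exponential service times we obtain one explicit polynomial-time algorithm whose ratio to the optimum tends to one as the system grows, uniformly over all instances. This covers the regime with fixed memory and a catalogue proportional to the number of servers, which Mukhopadhyay, Hegde and Lelarge left open. The proof uses compactness and gives no bound on the size of the library or on the rate of convergence. A polynomial rate is impossible unless P = NP.

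## I. Introduction

A content delivery network serves most requests from edge servers, each of which can store few contents and stream to few users at once. Its operator decides what each server stores and where each arriving request goes. A request that the edge does not accept is sent to an expensive central server. Moving a stream that has already started, known as repacking, disrupts the user and should be avoided.

Mukhopadhyay, Hegde and Lelarge [1] asked how to make the two decisions jointly so as to maximize stationary throughput. They replaced demand by its mean, showed that the resulting joint allocation-matching (JAM) problem is strongly NP-hard, and gave a greedy $1/2$-approximation. They also proved that greedy replication with random matching is asymptotically optimal when the catalogue stays fixed and the number of servers grows. They closed by asking for optimal policies when the catalogue grows in proportion to the number of servers.

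Fluid limits do not answer this question. Take $n$ contents of rate one and $n$ servers of bandwidth one and memory two, with $n$ even. The fluid bound on throughput is $n$, but no policy exceeds $2n/3$, because each server sees traffic of rate at most two. The greedy allocation stores one content per server and achieves $n/2$. Letting pairs of servers share two contents already achieves $3n/5$. The true optimum is the value of a control problem with exponentially many states, maximized over exponentially many graphs.

We approximate this optimum directly and assume no scaling regime. Throughout, requests are Poisson with known rates, contents have equal size, and service times are i.i.d. Our contributions are the following.

- For every service time distribution and every $\varepsilon$, each instance has a $(1-\varepsilon)$-optimal solution built from copies of one member of a fixed finite library (Theorem 1). Each matching decision consults only one copy.
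- Given the library, such a solution is found in polynomial time, with an exponent independent of $\varepsilon$ (Theorem 2). As a by-product, the factor $1/2$ for JAM improves to $1-\varepsilon$ (Corollary 1).
- For exponential service times, a single explicit polynomial-time algorithm is asymptotically optimal along every sequence of growing instances (Theorem 3).
- Unless P = NP, no polynomial-time algorithm has an error that decays as a power of the system size (Proposition 2).

We prove that the library exists, but we do not bound its size. The results therefore describe what polynomial time can achieve and do not give a practical algorithm.

*Related Work.* Tan and Massoulié [2] analyzed a loss model with repacking. Leconte, Lelarge and Massoulié [3], [4] computed limiting maximum matchings for random placements with proportional catalogues. In [5] they optimized replica counts under random matching, using a mean-field heuristic. The deterministic JAM problem is essentially the class-constrained multiple knapsack problem of Shachnai and Tamir [6]. Golubchik et al. [7] gave an approximation scheme for it in a study of identical and uniform-ratio servers. For the related problem of flexibility design, [8] and [9] determine the degree needed to make the loss small when demand is matched in hindsight. Approximation schemes for stationary online matching on certain given networks appear in [10]. We know of no earlier scheme that chooses both the network and the online policy and competes with their joint optimum.

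We borrow linear grouping from [11] and the rounding of a vertex of a linear program from [12]. Our compactness step is a weighted form of Dickson's lemma [13]. It is close in spirit to Alon's observation that bounded-size graphs approximate the local statistics of all bounded-degree graphs [14, Prop. 19.10], and to the nonconstructive algorithms of [15]. When servers and contents have finitely many fixed types, superadditivity already shows that disjoint bounded clusters are nearly optimal. The main difficulty here is to find one library for all instances, whose bandwidths, memories and popularities may span arbitrarily many orders of magnitude.

Section II describes the model. Section III gives the structure theorem, Section IV the algorithm, and Section V the results for large systems. Section VI concludes. The longer proofs are in the appendices.

## II. System model

### A. Server and storage model

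An *instance* $I$ has $n$ servers and a *catalogue* of $m$ contents. Server $s$ can store $d_s$ contents and has $U_s$ service slots. Content $c$ has rate $\lambda_c$. The numbers $d_s,U_s$ are positive integers and the $\lambda_c$ are positive rationals. They are listed in binary, with total length $N$.

An *allocation* is a bipartite graph between servers and contents in which each server $s$ has degree at most $d_s$. It does not change over time.

### B. Service model

Requests for content $c$ form a Poisson process of rate $\lambda_c$, independently across contents. Service times are i.i.d. with a distribution $G$ of mean one, and are learned only when they end. The system starts empty.

For each content $c$ and time $t$, a *matching policy* names either no server or a server that stores $c$ and has a free slot. The choice may depend on the entire history before $t$ and on private randomness. A request for $c$ arriving at $t$ stays on the named server until completion. If no server is named, it is blocked.

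We consider all policies for which the *flows*

$$f_{sc}=\lim_{t\to\infty}\frac1t\,\mathbb E[\text{number of requests for $c$ assigned to $s$ in }[0,t]]$$

exist. This includes every policy that regenerates when the system empties. A *solution* is an allocation together with such a policy. With $F_s=\sum_c f_{sc}$, its *throughput* is $\sum_sF_s$. We write $\mathrm{OPT}(I)$ for the supremum over solutions. Every solution satisfies

$$\sum_s f_{sc}\le\lambda_c,\qquad F_s\le U_s, \tag{1}$$

where the second bound follows from the elementary renewal theorem applied to each slot.

A catalogue *can be cut from* another if its contents can be assigned to those of the other so that each content $c$ receives total rate at most $\lambda_c$. Auxiliary catalogues in the proofs may have real rates. The following lemma is proved in Appendix A.

**Lemma 1.**

*(a) A solution can be adapted to each of the following changes, leaving all other flows unchanged. Deleting an edge sets its flow to zero. Lowering $\lambda_c$ to $\lambda'_c$ multiplies the flows at $c$ by $\lambda'_c/\lambda_c$. Lowering $U_s$ to an integer $u_s$ multiplies the flows at $s$ by $u_s/U_s$.*

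*(b) If one catalogue can be cut from another, every solution for the first gives a solution for the second with the same throughput.*

*(c) A server with $U$ slots that is offered private Poisson traffic of rate $a$ can achieve throughput at least $aU/(a+U)$. If $a\le U$, it can achieve at least $(1-2/\sqrt U)\,a$.*

## III. Optimal replication and matching: A finite description

Powers of two may have negative exponents. We fix $\varepsilon=1/L$, where $L=2^p$ for an integer $p\ge6$.

### A. Templates and tilings

A *template* $\tau$ consists of:

- a finite bipartite graph, with servers $i$ of bandwidth $u_i$ and contents $v$ of rational rate $\nu_v$;
- a matching policy on this graph;
- a rational number $\sigma_\tau>0$ that is at most the throughput of the policy.

We write $|\tau|$ for the number of nodes and $v\sim i$ for adjacency. A *library* is a finite set of templates.

A *tiling* of an instance by $\tau$, of *height* $T>0$, assigns disjoint sets $Q_i$ of real servers to the template servers and disjoint sets $Q_v$ of real contents to the template contents. Each assigned node $x$ has a *length* $t_x$, which is a power of two. We require the following.

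- **(T1)** For every node $z$ of $\tau$, $\sum_{x\in Q_z}t_x\ge T$.
- **(T2)** All $c\in Q_v$ have the same length $t_v$, and $\lambda_c\ge t_v\nu_v$.
- **(T3)** Every $s\in Q_i$ satisfies
$$U_s\ge u_i\max(1,t_s),\qquad d_s\ge\sum_{v\sim i}\max(1,t_s/t_v).$$

A tiling represents $T$ copies of the template. A node of length one plays one role in one copy. A longer node is shared by many copies, and several shorter nodes play one role together.

**Proposition 1.** *A tiling of height $T$ gives a solution with throughput at least $T\sigma_\tau$.*

*Proof.* For each template node $z$, place the members $x$ of $Q_z$ on consecutive half-open intervals $J_x$ of length $t_x$, starting at zero and in order of decreasing length. These intervals are dyadic, and by (T1) they cover $[0,T)$.

Server $s\in Q_i$ stores $c\in Q_v$ if $v\sim i$ and $J_s$ meets $J_c$. The interval $J_s$ meets at most $\max(1,t_s/t_v)$ dyadic intervals of length $t_v$. By (T3), the allocation is feasible.

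Retain each request for $c\in Q_v$ with probability $t_v\nu_v/\lambda_c$ and give it a uniform mark $\omega\in J_c$. Block it if it is not retained or if $\omega\ge T$. Otherwise present it, as a request for $v$, to copy number $\lfloor\omega\rfloor$ of the template. If $T$ is not an integer, the dispatcher simulates the missing requests of the last copy, with marks in $[T,\lceil T\rceil)$. Every copy then receives independent Poisson streams of rates $\nu_v$. It runs the template policy without looking at the marks.

If the copy assigns a real request to $i$, send the request to the server $s\in Q_i$ with $\omega\in J_s$. This server stores $c$, because $\omega\in J_s\cap J_c$. It takes part in at most $\max(1,t_s)$ copies, each of which holds at most $u_i$ jobs at $i$. By (T3), its bandwidth is never exceeded.

Let $f_{iv}$ be the template flows. The real flow on $(s,c)$ is $f_{iv}\,|J_s\cap J_c\cap[0,T)|$, and these flows sum to $T\sum_{i,v}f_{iv}\ge T\sigma_\tau$. ∎

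### B. Rounding the catalogue

Let $\mathcal R=\{k2^a: k,a\in\mathbb Z,\ L\le k<2L\}$, and call $k$ the *mantissa* of $k2^a$. This set contains the powers of two. Rounding a positive number down to $\mathcal R$ loses at most a fraction $\varepsilon$ and takes integers to integers.

Given a power of two $\Theta$, the *rounded instance* $\hat I$ keeps the servers of $I$ and changes the catalogue in three steps.

1. *Truncation.* Cap every rate at $L\Theta$ and sort the rates in decreasing order. Keep the shortest prefix of total rate at least $3L^2\Theta$, or everything if there is no such prefix.
2. *Rounding.* Round every rate down to $\mathcal R$.
3. *Grouping.* For each mantissa $k$, put $h_k=k\Theta/L^3$. List the contents of mantissa $k$ and rate below $h_k$ in decreasing order. Each rate divides $h_k$ and all earlier rates. The list therefore splits into consecutive blocks $B_1,B_2,\ldots$ of total rate exactly $h_k$, followed by a remainder of smaller total. Discard $B_1$ and the remainder. Replace each later block $B_j$ by $h_k/\ell_j$ contents of rate $\ell_j$, where $\ell_j$ is the largest rate in $B_j$.

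**Lemma 2.** *The catalogue of $\hat I$ can be cut from that of $I$. It has at most $m$ contents and at most $q:=4L^4$ distinct rates. Its rates belong to $\mathcal R$, are at most $L\Theta$, and sum to at most $4L^2\Theta$. If $\mathrm{OPT}(I)\le\Theta$, then*

$$\mathrm{OPT}(\hat I)\ge\mathrm{OPT}(I)-7\varepsilon\Theta .$$

The proof is in Appendix B. The contents of $\hat I$ with a given rate form a *class*.

### C. Finitely many templates suffice

A tiling of $\hat I$ is *tidy* if:

- its height $T$ is a power of two;
- each $Q_v$ lies within one class;
- each $Q_i$ is either a single server of length $T$, or consists of servers of length at most $\varepsilon T/|\tau|$.

Our main structural result is proved in Appendix C.

**Theorem 1.** *For every $G$ and every $\varepsilon$ as above, there is a library $\mathcal T_\varepsilon$ with the following property. Let $I$ be any instance, and let $\Theta$ be the power of two with $\Theta/2<\mathrm{OPT}(I)\le\Theta$. Then $\hat I$ has a tidy tiling by some $\tau\in\mathcal T_\varepsilon$ whose height $T$ satisfies*

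$$T\sigma_\tau\ge(1-30\varepsilon)\,\mathrm{OPT}(I).$$

## IV. Approximation algorithms

The following algorithm searches for the tiling of Theorem 1. Let $\lambda_{\max}$ be the largest rate of $I$.

**Algorithm 1:** `tile`$(\varepsilon,\mathcal T)$

Try every combination of:

- a power of two $\Theta$ between $\lambda_{\max}/(1+\lambda_{\max})$ and $2\sum_c\lambda_c$, which determines $\hat I$;
- a template $\tau\in\mathcal T$ and a power of two $T$ with $\Theta/4<T\sigma_\tau\le\Theta$;
- a class $j(v)$ for each template content $v$, and a set $W$ of template servers.

For each combination perform the steps below, abandoning it if a step fails.

1. Let $t_v$ be the largest power of two for which $t_v\nu_v$ is at most the rate of class $j(v)$. Choose disjoint sets $Q_v$, each with $\lceil T/t_v\rceil$ contents of class $j(v)$.
2. By bipartite matching, give the nodes $i\in W$ distinct servers that satisfy (T3) with length $T$.
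3. For $i\notin W$, let $t_{si}$ be the largest power of two, at most $\varepsilon T/|\tau|$, with which $s$ satisfies (T3) for $i$. Put $t_{si}=0$ if there is none. Find a vertex of the polytope
$$y_{si}\ge0,\qquad \sum_{i\notin W}y_{si}\le1\ \text{ for all } s,\qquad \sum_s t_{si}y_{si}\ge T\ \text{ for all } i\notin W. \tag{2}$$
4. Put $s$ in $Q_i$, with length $t_{si}$, if $y_{si}=1$ and $s$ was not used in step 2. Record this tiling with height $(1-\varepsilon)T$ and value $(1-\varepsilon)T\sigma_\tau$.

Return the recorded tiling of largest value, or the empty allocation if none was recorded.

Proposition 1 and Lemma 1(b) turn the output into an allocation and a matching policy for $I$. Appendix D proves the following guarantee.

**Theorem 2.** *Fix $G$ and $\varepsilon$. On every instance $I$, `tile`$(\varepsilon,\mathcal T_\varepsilon)$ returns a solution with throughput at least $(1-31\varepsilon)\,\mathrm{OPT}(I)$. Its running time is $C(\varepsilon,G)\,N^{O(1)}$, with an absolute exponent.*

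The JAM problem of [1] maximizes $\sum f_{sc}$ over allocations and over nonnegative numbers $f_{sc}$ on their edges that satisfy (1). It is the large-bandwidth limit of our problem, which gives the next result (Appendix F).

**Corollary 1.** *For every fixed $\delta>0$, JAM with arbitrary memories, bandwidths and popularities has a polynomial-time $(1-\delta)$-approximation algorithm.*

## V. Large systems: Asymptotic optimality

Theorem 2 takes the library as given. For exponential service times, the algorithm can instead list all small templates and compute their optimal policies.

Let $\mathcal T^{(K)}$ consist of all bipartite graphs with at most $K$ nodes and at least one edge, with bandwidths at most $K$ and rates $a/b$ for integers $1\le a,b\le K$. Give each an optimal policy, and let $\sigma_\tau$ be its optimal throughput.

The algorithm `tile-all` sets $K=\lceil\sqrt{\log_2(n+m)}\,\rceil$, runs `tile`$(2^{-p},\mathcal T^{(K)})$ for $p=6,\ldots,K+5$, and returns the output of largest recorded value. Appendix E proves the following.

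**Theorem 3.** *Let service times be exponential. Then `tile-all` runs in polynomial time, and there is a function $\eta$, with $\eta(x)\to0$ as $x\to\infty$, such that on every instance it achieves throughput at least*

$$\bigl(1-\eta(n+m)\bigr)\,\mathrm{OPT}(I).$$

*In particular, its blocking probability exceeds the least possible without repacking by at most $\eta(n+m)$.*

No relation between the parameters is assumed. The theorem applies when $m/n$ tends to a constant with memory and bandwidth fixed, which is the question raised in [1]. It also applies to fixed or superlinear catalogues, to any load, and to any popularity law.

Convergence cannot be fast on all instances, as Appendix F shows.

**Proposition 2.** *Fix $G$ and $\delta>0$. Unless P = NP, no polynomial-time algorithm achieves throughput at least $(1-(n+m)^{-\delta})\,\mathrm{OPT}(I)$ on all instances with $n+m$ sufficiently large.*

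## VI. Conclusions

In the Poisson loss model, joint replication and matching without repacking can be approximated to any fixed accuracy in polynomial time. For exponential service times, one algorithm is asymptotically optimal in every scaling regime. Both facts follow because finitely many templates describe near-optimal solutions for all instances.

The main remaining question is whether the size of the library is bounded by a computable function of $\varepsilon$. Such a bound would probably need special features of caching systems, since suprema of local statistics over finite labelled graphs cannot in general be approximated by any algorithm [16]. Contents of unequal size are another natural direction.

## References

[1] A. Mukhopadhyay, N. Hegde, and M. Lelarge. Optimal content replication and request matching in large caching systems. arXiv:1801.02889, 2018.

[2] B. Tan and L. Massoulié. Optimal content placement for peer-to-peer video-on-demand systems. *IEEE/ACM Trans. Netw.*, 21(2), 2013.

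[3] M. Leconte, M. Lelarge, and L. Massoulié. Bipartite graph structures for efficient balancing of heterogeneous loads. In *Proc. ACM SIGMETRICS*, 2012.

[4] M. Leconte, M. Lelarge, and L. Massoulié. Convergence of multivariate belief propagation, with applications to cuckoo hashing and load balancing. arXiv:1207.1659.

[5] M. Leconte, M. Lelarge, and L. Massoulié. Adaptive replication in distributed content delivery networks. arXiv:1401.1770.

[6] H. Shachnai and T. Tamir. On two class-constrained versions of the multiple knapsack problem. *Algorithmica*, 29, 2001.

[7] L. Golubchik, S. Khanna, S. Khuller, R. Thurimella, and A. Zhu. Approximation algorithms for data placement on parallel disks. *ACM Trans. Algorithms*, 5(4), 2009.

[8] X. Chen, T. Ma, J. Zhang, and Y. Zhou. Optimal design of process flexibility for general production systems. arXiv:1806.02894.

[9] W. Li, X. Niu, Y. Wei, and J. Xu. Optimality of random regular graphs in sparse network designs. arXiv:2606.14995.

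[10] A. AmaniHamedani, A. Aouad, and A. Saberi. Adaptive approximation schemes for matching queues. arXiv:2501.08775.

[11] W. Fernandez de la Vega and G. S. Lueker. Bin packing can be solved within $1+\varepsilon$ in linear time. *Combinatorica*, 1, 1981.

[12] J. K. Lenstra, D. B. Shmoys, and É. Tardos. Approximation algorithms for scheduling unrelated parallel machines. *Math. Program.*, 46, 1990.

[13] L. E. Dickson. Finiteness of the odd perfect and primitive abundant numbers with $n$ distinct prime factors. *Amer. J. Math.*, 35, 1913.

[14] L. Lovász. *Large Networks and Graph Limits*. AMS, 2012.

[15] M. R. Fellows and M. A. Langston. Nonconstructive tools for proving polynomial-time decidability. *J. ACM*, 35(3), 1988.

[16] L. Bowen, M. Chapman, A. Lubotzky, and T. Vidick. The Aldous–Lyons conjecture I: Subgroup tests. arXiv:2408.00110.

[17] F. P. Kelly. Loss networks. *Ann. Appl. Probab.*, 1(3), 1991.

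[18] P. Brémaud. *Point Processes and Queues: Martingale Dynamics*. Springer, 1981.

[19] M. L. Puterman. *Markov Decision Processes*. Wiley, 1994.

[20] M. R. Garey and D. S. Johnson. *Computers and Intractability*. Freeman, 1979.

## Appendix A: Proof of Lemma 1

The dispatcher can run a given policy on a simulated system, which we call the *shadow*. Some requests of the shadow are real, and the dispatcher generates the others. A real request accepted by the shadow may be started on a real server, and its shadow job then ends when the real job does. Every other shadow job receives an independent duration from $G$. If the input streams have the correct law, the shadow evolves exactly as the original system.

(a) To delete an edge, run the shadow and do not start the jobs that use that edge.

To lower $\lambda_c$, add simulated requests at rate $\lambda_c-\lambda'_c$. The policy does not see which requests are real, so each accepted request for $c$ is real with probability $\lambda'_c/\lambda_c$.

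To lower $U_s$, put each shadow job at $s$ in a uniformly chosen free slot, and start it only if that slot is among the first $u_s$. By symmetry of the slots, this has probability $u_s/U_s$ for each job.

(b) Split each stream at random into independent Poisson streams for the contents assigned to it, and block the remainder. A server stores a content whenever it stored one of its pieces. This needs no additional memory.

(c) Accept a request whenever a slot is free. For every $G$, the stationary occupancy is Poisson with parameter $a$, conditioned to be at most $U$ [17]. Let $B$ be the probability that the server is full. The throughput $y=a(1-B)$ equals the mean occupancy. Thus $y\ge UB=U(1-y/a)$, which is the first bound. If $a\le U$, then

$$\frac1B=\sum_{k=0}^U\prod_{i=0}^{k-1}\frac{U-i}{a}\ge\sum_{0\le k\le\sqrt U}\Bigl(1-\frac{k(k-1)}{2U}\Bigr)\ge\frac{\sqrt U}{2},$$

which gives the second. ∎

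## Appendix B: Proof of Lemma 2

After truncation the total rate is at most $3L^2\Theta+L\Theta\le4L^2\Theta$. The later steps increase neither the total rate nor the largest rate.

In the grouping step, every rate in $B_{j-1}$ is a multiple of $\ell_j$. The contents replacing $B_j$ can therefore be cut from $B_{j-1}$, and there are at most $|B_j|$ of them. So the final catalogue can be cut from the original one and has at most $m$ contents. Each final class of mantissa $k$ has total rate at least $h_k\ge\Theta/L^2$, so there are at most $4L^4$ classes.

Now assume $\mathrm{OPT}(I)\le\Theta$. We bound the loss in each step.

*Truncation loses at most $2\varepsilon\Theta$.* Take any solution of $I$, so that $\sum_sF_s\le\Theta$. By Lemma 1(c) and (1), a server $s$ offered private traffic of rate $LF_s$ achieves at least

$$\frac{LF_sU_s}{LF_s+U_s}\ge\frac{L}{L+1}F_s\ge(1-\varepsilon)F_s. \tag{3}$$

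If some rate is at least $L\Theta$, all these private streams can be cut from one capped content, and we are done.

Otherwise no rate is capped. We may assume that some content is discarded, so the prefix has total rate at least $3L^2\Theta$. It then contains $L$ disjoint groups of consecutive contents, each of total rate in $[2L\Theta,3L\Theta)$. One group $H$ carries flow at most $\varepsilon\Theta$.

Let $x$ be the smallest rate in $H$. Call a content of $I$ *low* if it comes after $H$. Low contents have rate at most $x$. Let $k_s$ be the number of low contents stored at $s$. Remove $H$ from all caches and change each server as follows.

- If $k_sx\le LF_s$, replace each low content $c$ at $s$ by a private content $(s,c)$ of rate $\lambda_c$.
- If $k_sx>LF_s$, replace the whole cache by $k_s$ private contents of rate $LF_s/k_s$.

Servers of the second kind achieve at least $(1-\varepsilon)F_s$ by (3).

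For servers of the first kind, run the original policy as a shadow. Feed it the real streams of the contents before $H$ and simulated streams for $H$. For a low content $c$, feed it the stream of $(s,c)$ at those times when the policy names a server $s$ of the first kind for $c$. At other times feed it an independent simulated stream of rate $\lambda_c$.

This switching is predictable, and all streams used for $c$ have the same rate. By Watanabe's theorem [18], point processes with constant intensities in a common filtration and no simultaneous jumps are independent Poisson processes. The shadow therefore has the correct input. Start every real request that it assigns to a server of the first kind. These servers keep all their flow except that from $H$. The total loss is at most $2\varepsilon\Theta$.

It remains to cut the private contents from $H$. Each has rate at most $x$, and together they have rate at most $L\Theta$. Insert them in decreasing order wherever they fit. Suppose a piece of rate $z$ fits nowhere. Then every content of $H$ has unused rate less than $z$ and already holds a piece of rate at least $z$. More than half of $H$, hence more than $L\Theta$, has been used, which is a contradiction. Lemma 1(b) completes this step.

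*Rounding loses at most $\varepsilon\Theta$.* This follows from Lemma 1(a).

*Grouping loses at most $4\varepsilon\Theta$.* The first blocks and the remainders have total rate at most $\sum_k2h_k\le L\cdot4\Theta/L^2=4\varepsilon\Theta$. By Lemma 1(a) and (1), deleting them loses at most this much. By divisibility, every other block $B_j$ splits into consecutive runs of total rate exactly $\ell_j$. So $B_j$ can be cut from its replacement, and by Lemma 1(b) nothing more is lost. ∎

## Appendix C: Proof of Theorem 1

We attach a vector of fixed dimension to each node of a near-optimal solution. The vector is chosen so that a node can stand in, after rescaling, for any node with a smaller vector. We then show that in any infinite sequence of solutions, a later one can stand in for almost all of an earlier one.

### 1) A compactness lemma

Fix an integer $r$, a finite set of labels, and an unbounded set $\mathcal X\subset[0,\infty)$ with finitely many elements below any bound. A *family* is a finite set of nodes. Each node $x$ has a label and a *signature* $\phi(x)\in\mathcal X^r$ with $\phi_1(x)>0$. Its *weight* is $\mu(x)=1/\phi_1(x)$, and weights add over sets. We say that $x$ *dominates* $z$ if they have the same label and $\phi(x)\ge\phi(z)$ in every coordinate.

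**Lemma 3.** *Let $P_1,P_2,\ldots$ be families of uniformly bounded total weight. There are an index $k$ and a set $P'\subseteq P_k$ with $\mu(P_k\setminus P')\le\varepsilon$ such that the following holds. For every $\delta>0$ there are $l>k$ and disjoint sets $Q_z\subseteq P_l$, $z\in P'$, for which:*

*(i) every member of $Q_z$ dominates $z$, and $\mu(Q_z)\ge\mu(z)$;*

*(ii) $Q_z$ is a single node of weight $\mu(z)$, or all its members have weight at most $\delta\mu(z)$.*

*Proof.* Let $E$ be the product of the label set and $(\mathcal X\cup\{\infty\})^r$. It is countable, compact and metrizable. The weights of $P_k$ define a measure $\mu_k$ on $E$. Pass to a subsequence along which $\mu_k$ converges weakly to a measure $\mu_\infty$. Choose a nonempty finite set $Z\subset E$ with $\mu_\infty(E\setminus Z)<\varepsilon/2$. Put $a_e=\mu_\infty(\{e\})$ and $\xi=\varepsilon/(8|Z|)$.

For $e\in Z$, let $V_R(e)$ consist of the points that have the label of $e$, agree with $e$ in its finite coordinates, and exceed $R$ in the others. These sets are open and closed, so $\mu_k(V_R(e))\to\mu_\infty(V_R(e))$. As $R\to\infty$, they decrease to $\{e\}$.

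If $e_1<\infty$, all the numbers $\mu_k(V_R(e))$ are multiples of $1/e_1$. A convergent sequence of such multiples is eventually constant. Applying this first in $k$ and then in $R$, for every sufficiently large $R$ we get

$$\mu_k(V_R(e))=a_e\quad\text{for all sufficiently large }k. \tag{4}$$

Fix $R\ge1/\xi$ so large that the sets $V_R(e)$ are disjoint, that $\mu_\infty(V_R(e))<a_e+\xi$ for all $e\in Z$, and that (4) applies to $R$ and to all larger values whenever $e_1<\infty$. Then fix $k$ so large that:

- the weight of $P_k$ outside the sets $V_R(e)$ is below $\varepsilon/2$;
- $\mu_k(V_R(e))<a_e+\xi$ for all $e\in Z$;
- $\mu_k(V_R(e))=a_e$ whenever $e_1<\infty$.

To obtain $P'$, first remove the nodes outside the sets $V_R(e)$. For each $e$ with $e_1=\infty$, also remove nodes of $V_R(e)$ one at a time, until none is left or their total weight is at most $a_e-2\xi$. These nodes have weight below $1/R\le\xi$, so less than $4\xi$ is removed for each $e$. Hence $\mu(P_k\setminus P')\le\varepsilon$.

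Given $\delta$, choose $R'\ge R$ larger than every coordinate occurring in $P_k$. Take it large enough that $|P'|/R'\le\xi$ and $1/R'\le\delta\mu(z)$ for all $z\in P'$. For large $l$ we have $\mu_l(V_{R'}(e))\ge a_e-\xi$ for all $e\in Z$, and $\mu_l(V_{R'}(e))=a_e$ whenever $e_1<\infty$. Every node of $P_l$ in $V_{R'}(e)$ dominates every node of $P'$ in $V_R(e)$.

If $e_1<\infty$, these two sets of nodes have equally many members, all of weight $1/e_1$. Match them one to one.

If $e_1=\infty$, treat the nodes $z\in P'$ in $V_R(e)$ in turn. Give $z$ unused nodes of $P_l$ in $V_{R'}(e)$ until their weight reaches $\mu(z)$. Each such node has weight below $1/R'$, which gives (ii) and bounds each overshoot. If there is any $z$ to treat, the total weight required is at most $a_e-2\xi+|P'|/R'\le a_e-\xi$. The supply therefore suffices. ∎

### 2) The family of an instance

Let $I$ be an instance, let $\Omega=\mathrm{OPT}(I)$, and let $\Theta$ be as in Theorem 1. By Lemma 2, $\hat I$ has a solution with throughput at least $\Omega-8\varepsilon\Theta$. By Lemma 1(b), its flows satisfy $\sum_sF_s\le\Theta$. Discard the servers with $F_s=0$.

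Number the classes with indices $j\le q$ and let $\lambda^{(j)}$ be the rate of class $j$. Define powers of two $w_s$ and $w_j$ by

$$w_s\le F_s<2w_s,\qquad w_j\le\lambda^{(j)}<2w_j.$$

Put $w_c=w_j$ for a content $c$ of class $j$. Let $n_{sj}$ be the number of contents of class $j$ stored at $s$. Using Lemma 1(a), make three changes at each server.

1. For every $j$ with $n_{sj}w_j<\varepsilon w_s/q$, delete the edges to class $j$. By (1), this loses at most $2\varepsilon w_s\le2\varepsilon F_s$ in total.
2. Round each remaining $n_{sj}$ down to $\mathcal R$, keeping the edges of largest flow. This loses at most $\varepsilon F_s$.
3. Round $U_s$ down to $u_s\in\mathcal R$. This loses at most $\varepsilon F_s$.

From now on $n_{sj}$ denotes the new count, while $w_s$ is unchanged. The resulting system has throughput at least $\Omega-12\varepsilon\Theta$.

Its nodes form a family $P(I)$. A server has label $0$ and signature

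$$\phi(s)=\Bigl(\frac{\Theta}{w_s},\ u_s,\ \frac{u_s}{w_s},\ (n_{sj})_{j\le q},\ \Bigl(\frac{n_{sj}w_j}{w_s}\Bigr)_{j\le q}\Bigr), \tag{5}$$

with zero entries for unused class indices. A content of class $j$ has label $j$ and signature

$$\phi(c)=\Bigl(\frac{\Theta}{w_j},\ \frac{\lambda^{(j)}}{w_j},\ 0,\ldots,0\Bigr). \tag{6}$$

All nonzero coordinates belong to $\mathcal R$, which is closed under multiplication by powers of two.

They are also at least $\varepsilon/q$. Indeed, $w_s\le\Theta$ and $w_j\le L\Theta$. Moreover, the bounds $U_s\ge w_s$ and $n_{sj}\ge\varepsilon w_s/(qw_j)$ survive rounding, because their right sides are powers of two. The other nonzero coordinates are at least one. We may therefore use

$$\mathcal X=\{0\}\cup\{x\in\mathcal R:x\ge\varepsilon/q\},\qquad r=2q+3$$

for all instances. A node $x$ has weight $w_x/\Theta$, so the total weight is at most $1+4L^2$.

The flow through a node $x$ is below $2w_x$. Deleting nodes of total weight at most $\varepsilon$ therefore leaves a system with a policy of throughput at least $\Omega-14\varepsilon\Theta$. Let $\gamma(I)$ be $\Omega/\Theta$ rounded down to a multiple of $\varepsilon$, so that $1/2\le\gamma(I)\le1$. Regard each system obtained by such a deletion as a template with

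$$\sigma_\tau=(\gamma(I)-14\varepsilon)\,\Theta>0.$$

These finitely many templates are the *templates of $I$*.

### 3) Tiling a later instance by an earlier one

Suppose that no library has the property in Theorem 1. We can then choose instances $I_1,I_2,\ldots$ such that the conclusion fails for $I_l$ with every template of $I_1,\ldots,I_{l-1}$. Passing to a subsequence, assume that all $\gamma(I_k)$ equal the same number $\gamma$.

Apply Lemma 3 to the families $P(I_k)$. The set $P'$ defines a template $\tau$ of $I_k$. Take $\delta=\varepsilon/|\tau|$ and obtain $l>k$ and the sets $Q_z$. Below, primed quantities refer to $I_k$ and unprimed quantities to $I_l$. Define

$$T=\Theta/\Theta',\qquad t_x=w_x/w'_z\quad\text{for }x\in Q_z .$$

These are powers of two, and $t_x/T=\mu(x)/\mu(z)$. Thus Lemma 3(i) gives (T1), and Lemma 3(ii) gives the condition on server lengths in the definition of a tidy tiling.

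Let $v$ be a template content with label $j$. All members of $Q_v$ lie in class $j$ of $\hat I_l$ and have length $t_v=w_j/w'_j$. Domination in (6) gives $\lambda^{(j)}/w_j\ge\nu_v/w'_j$, which is (T2).

Let $s\in Q_i$. The second and third coordinates of (5) give $u_s\ge u'_i$ and $u_s\ge t_su'_i$. Since $U_s\ge u_s$, this is the bandwidth part of (T3).

For a class $j$ present in $\tau$, the remaining coordinates give

$$n_{sj}\ge n'_{ij},\qquad n_{sj}\ge n'_{ij}\,\frac{w'_j\,w_s}{w'_i\,w_j}=n'_{ij}\,\frac{t_s}{t_v},$$

where $v$ is any template content of that class. The node $i$ has at most $n'_{ij}$ neighbours of class $j$ in $\tau$. Hence

$$\sum_{v\sim i}\max(1,t_s/t_v)\le\sum_jn_{sj}\le d_s,$$

which is the memory part of (T3).

We have built a tidy tiling of $\hat I_l$ by a template of $I_k$. Since $\Theta<2\Omega$,

$$T\sigma_\tau=(\gamma-14\varepsilon)\Theta\ge\Omega-15\varepsilon\Theta\ge(1-30\varepsilon)\Omega .$$

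This contradicts the choice of $I_l$. ∎

## Appendix D: Proof of Theorem 2

*Every recorded tiling is valid.* Conditions (T2) and (T3) hold by construction. So does (T1) for the template contents and for $i\in W$.

Let $b$ be the number of template servers outside $W$. After slack variables are added, (2) has $n+b$ equations, so a vertex has at most $n+b$ positive variables. The $n$ equations for the real servers involve disjoint sets of variables, and each contains a positive one. At most $b$ of these equations therefore contain two or more. Thus at most $b$ servers have a fractional $y_{si}$.

Step 4 omits these servers and the $|W|$ servers used in step 2. That is at most $|\tau|$ servers, each contributing at most $\varepsilon T/|\tau|$ to any covering constraint in (2). Hence (T1) holds at height $(1-\varepsilon)T$.

*A good tiling is recorded.* By Lemma 1(c) and (1),

$$\frac{\lambda_{\max}}{1+\lambda_{\max}}\le\mathrm{OPT}(I)\le\sum_c\lambda_c .$$

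So the algorithm tries the $\Theta$ of Theorem 1. The tidy tiling given there satisfies

$$\Theta/4<(1-30\varepsilon)\,\mathrm{OPT}(I)\le T\sigma_\tau\le\mathrm{OPT}(I)\le\Theta,$$

where the third inequality uses Proposition 1 and Lemma 1(b). Hence its template and height are tried. Consider the combination in which $j(v)$ is the class containing $Q_v$, and $W$ is the set of template servers covered by one server of length $T$.

Step 1 chooses lengths $t_v$ at least as large as those of the tidy tiling. It therefore finds enough contents, and it only relaxes (T3). The single servers of the tidy tiling provide the matching in step 2. Its remaining servers satisfy $t_s\le t_{si}$, so they give a feasible point of (2). The algorithm thus records the value

$$(1-\varepsilon)T\sigma_\tau\ge(1-31\varepsilon)\,\mathrm{OPT}(I).$$

*Running time.* For each template there are $O(N)\cdot(2q)^{|\tau|}$ combinations. Condition (T3) does not depend on $t_s$ once $t_s\le\min(1,\min_vt_v)$, so only polynomially many lengths need testing. Each combination needs one rounding of the catalogue, one bipartite matching and one linear program. Its cost is polynomial in $N$, $p$ and the length of the template's numerical data, with an absolute exponent. ∎

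## Appendix E: Proof of Theorem 3

With exponential service times, matching on a fixed graph is a finite Markov decision problem whose state is the vector of occupancies. The empty state is reachable from every state under every stationary policy. For such unichain problems, a stationary policy maximizes the average reward among all history-dependent policies, and this policy and its value can be computed by linear programming [19, Chs. 8 and 11].

For a member of $\mathcal T^{(K)}$ there are at most $(K+1)^K$ states and at most $(K+1)^K$ actions. The library has $2^{O(K^2)}$ members, so it can be computed in time $2^{O(K^2)}$. For $p\le K+5$ we also have $(2q)^K=2^{O(K^2)}$. By Appendix D, the total time is $2^{O(K^2)}N^{O(1)}$. This is polynomial by the choice of $K$.

Fix $p\ge6$ and let $\varepsilon=2^{-p}$. The library $\mathcal T_\varepsilon$ is finite and has rational rates. There is therefore $K_p\ge p$ such that, for all $K\ge K_p$, every graph of $\mathcal T_\varepsilon$ appears in $\mathcal T^{(K)}$ with the same bandwidths and rates.

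Conditions (T1)–(T3) and tidiness do not involve the template policy. Replacing that policy by an optimal one can only increase $\sigma_\tau$. So $\mathcal T^{(K)}$ has the property stated in Theorem 1, which is all that Appendix D uses. Whenever $K\ge K_p$, `tile-all` therefore achieves at least $(1-31\cdot2^{-p})\,\mathrm{OPT}(I)$.

Since $K$ depends only on $n+m$ and tends to infinity with it, the required function $\eta$ exists. The blocking probability is one minus the throughput divided by $\sum_c\lambda_c$. The last claim follows because $\mathrm{OPT}(I)\le\sum_c\lambda_c$. ∎

## Appendix F: Proofs of Corollary 1 and Proposition 2

For an allocation $A$, let $M(A)$ be the maximum total flow on its edges subject to (1). Let $\mathrm{JAM}^*=\max_AM(A)$. For a positive integer $\kappa$, let $I_\kappa$ be $I$ with all rates and bandwidths multiplied by $\kappa$.

By (1), a solution of $I_\kappa$ with allocation $A$ has throughput at most $\kappa M(A)$. Conversely, take an optimal JAM flow $f$ and cut from each content $c$ private streams of rates $\kappa f_{sc}$. Parts (b) and (c) of Lemma 1 give

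$$\mathrm{OPT}(I_\kappa)\ge(1-2/\sqrt\kappa)\,\kappa\,\mathrm{JAM}^*. \tag{7}$$

*Corollary 1.* Apply Theorem 2 to $I_\kappa$. By (7), the returned allocation satisfies

$$M(A)\ge(1-31\varepsilon)(1-2/\sqrt\kappa)\,\mathrm{JAM}^*.$$

Choose $\varepsilon$ and $\kappa$ so that this factor is at least $1-\delta$, and compute a maximum flow on $A$. ∎

*Proposition 2.* We use the reduction of [1]. A 3-partition instance consists of $3n$ positive integers with sum $nB$, and the problem is NP-hard even when $B$ is polynomially bounded in $n$ [20]. Take these integers as rates, with $n$ servers of memory three and bandwidth $B$. Then $\mathrm{JAM}^*=nB$ exactly when a partition into triples of sum $B$ exists. Every $M(A)$ is an integer.

Put $\kappa=(8nB)^2$. Add to $I_\kappa$ polynomially many extra contents, of total rate one, so that the supposed algorithm has relative error at most $1/(4nB)$. If a partition exists, (7) shows that it achieves throughput at least

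$$\Bigl(1-\frac1{4nB}\Bigr)^2\kappa nB\ge\kappa\Bigl(nB-\frac12\Bigr).$$

Remove the extra contents from its allocation and call the result $A$. Then $M(A)\ge nB-\tfrac12-\tfrac1\kappa>nB-1$, so $M(A)=nB$. If no partition exists, then $M(A)<nB$. Computing $M(A)$ therefore decides 3-partition in polynomial time. ∎
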